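\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rem}[Lem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sig}{\operatorname{S}}
\newcommand{\Ksig}{\mathrm{K}^{\oplus}}
\newcommand{\Kseq}{\mathrm{K}^{+}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}

\title{The cost of truncation in signature kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm of Kir\'aly and Oberhauser evaluates the signature kernel of two piecewise linear paths with $L$ segments, truncated at level $M$, in $O(L^2M^3)$ operations. We lower this to $L^2M^2$, up to logarithms and without divisions, and give a matching conditional lower bound. For $M=L^\mu$ with any $0<\mu\le1$, a polynomial improvement in evaluating the kernel modulo an integer would give an exponential improvement over exhaustive search for the satisfiability of branching programs. The reduction turns the factorials in the signature into two registers of about $\log M$ bits each.

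The non-geometric kernel of order one behaves differently. Its cost drops from $O(L^2M)$ to $O(L^2M^{0.69})$, and the remaining power of $M$ cannot be removed unless the exponent of matrix multiplication is $2$.
\end{abstract}

\section{Introduction}

{\bf A sequential kernel has two size parameters}: the length $L$ of the sequences and the level $M$ at which the signature is cut off. Kir\'aly and Oberhauser~\cite{KO} showed that the cost of evaluation is polynomial in both. Given the $L\times L$ table of inner products of increments, their Algorithm~4 returns the truncated signature kernel of the interpolating paths in $O(L^2M^3)$ operations \cite[Section~8.3 and Remark~8.1]{KO}. We call this the \emph{geometric} kernel. Their Algorithm~3 returns a substitute, the kernel of \emph{order one}, in $O(L^2M)$ operations. They motivate the substitute by observing that they know of no equally efficient geometric discretization \cite[Remark~5.2]{KO}.

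This leaves {\bf three questions}:
\begin{enumerate}[label=(\Alph*)]
\item Is the cubic dependence on $M$ necessary for the geometric kernel?
\item Is the geometric kernel inherently more expensive than its substitute?
\item Is the factor $M$ necessary in order one?
\end{enumerate}
We obtain the following answers.
\begin{enumerate}[label=(\Alph*)]
\item {\bf Quadratic dependence suffices.} The geometric kernel, with denominators cleared, can be computed in $O(L^2M^2\log^3M)$ operations over any commutative ring (Theorem~\ref{thm:upper}).
\item {\bf Quadratic dependence is necessary}, for evaluation modulo an integer and hence for division-free algorithms, unless exhaustive search can be beaten for branching programs of exponential size (Theorem~\ref{thm:lower}). This is our main result.
\item {\bf In order one, the factor $M$ can be reduced} to $M^{(\omega-1)/2+\varepsilon}$, where $\omega$ is the exponent of matrix multiplication. At $M\approx L/3$, at least a constant times $L^\omega$ operations are needed (Theorem~\ref{thm:one}).
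\end{enumerate}
In short, under the hypothesis in (B), exactly one factor of $M$ can be saved in the geometric algorithm of~\cite{KO}. We now describe the ideas informally, and then review earlier work.

\subsection{Two counters}

The signature of a segment is an exponential, so a segment which contributes $a$ letters to a word carries the weight $1/a!$. A recursion for the kernel must therefore remember at which position of the word the current segment began, once for each path. These two positions take about $M^2$ values together. The upper bound updates all of them at once by polynomial multiplication.

For the lower bound we must make both counters do useful work. If the two paths did not interact, the multinomial theorem would give expressions such as
\begin{equation}\label{eq:ideal}
(\theta_1+\dots+\theta_k)^{M}\,(\eta_1+\dots+\eta_k)^{M},
\end{equation}
where $\theta_i,\eta_i$ are the speeds of the segments. For $M=p-1$ with $p$ prime, each factor tests whether a sum vanishes modulo $p$. Two such tests can check that $2\log_2p$ bits were guessed consistently during a computation.

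\subsection{A clock in the leading digit}

To simulate a computation, however, the paths must interact. This forces their breakpoints to alternate within the word, which destroys the factorization~\eqref{eq:ideal}. We restore it by writing positions with two digits in base $p$. If the leading digits alternate strictly, the trailing digits are unconstrained.

The main step is to show that strict alternation can sustain itself. When a breakpoint is separated from its neighbours, speed can be moved between the two segments meeting there without affecting the trailing digits. A short weighted average over such moves then prescribes the leading digit of the next breakpoint on the same path. Starting this clock takes about $M$ segments, but the cost is shared among almost $L^2$ simulated computations.

\subsection{Prior art}

Three strands of work are relevant.

\paragraph{Algorithms for signature kernels.}
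The recursions of~\cite{KO} extend those for string kernels~\cite{Lodhi}. Their bound $O(D^2ML^2)$ for the discretization of order $D$, which is geometric for $D=M$, is also the one stated for the KSig library~\cite{KSig}. We know of no better published bound for exact evaluation from a general table. The untruncated kernel solves a Goursat problem~\cite{Salvi}, and can be approximated by local polynomial expansions~\cite{CPP,TSA}. Shmelev and Salvi~\cite{SS} use fast matrix multiplication to compute the signature tensors themselves, whose size is exponential in $M$.

\paragraph{Lower bounds for sequence comparison.}
Conditional quadratic bounds in the length are known for edit distance and dynamic time warping~\cite{ABV,BK}. They were first derived from the Strong Exponential Time Hypothesis for clauses of bounded width. In view of the recently reported refutations of the Exponential Time Hypothesis (see~\cite{ETH}), we do not use that assumption. We start from branching programs, as proposed by Abboud, Hansen, Vassilevska Williams and Williams~\cite{AHVW}. Checking consistency by a single sum is due to~\cite{ALW,ABHS} and rests on Behrend's construction~\cite{Behrend}. We are not aware of an earlier tight lower bound in the truncation level.

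\paragraph{Computer algebra.}
The binomial transform in Section~\ref{sec:upper} is a variant of the fast Taylor shift~\cite{GG}. Section~\ref{sec:one} combines the blocking of dynamic programs~\cite{MP} with the baby-step giant-step use of matrix multiplication~\cite{BrK}.

\section{Notation and the evaluation problem}

We write $\NN=\{0,1,\dots\}$ and use $0^0=1$. For a tuple $a$ of natural numbers with sum $|a|=m$, we write $\binom ma$ for the multinomial coefficient. For $a\in\NN^{i-1}$, we let $a\langle r\rangle$ be the $r$-th term of the sequence consisting of $a_1$ ones, $a_2$ twos, and so on up to $a_{i-1}$ copies of $i-1$, followed by $i,i,i,\dots$.

All paths are piecewise linear and are given by their increments. A path $x$ with increments $x_1,\dots,x_L$ has the signature
\[
\Sig(x)=\exp(x_1)\cdots\exp(x_L)
\]
in the tensor algebra, and $\Sig_m(x)$ is its part of degree $m$. We call the standard basis vectors \emph{letters}. Words in the letters are orthonormal.

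\begin{Def}
The \emph{table} of two paths $x,y$ with $L$ increments is $K[i,j]=\langle x_i,y_j\rangle$. We put
\begin{equation}\label{eq:P}
P_m(x,y):=m!^2\,\langle\Sig_m(x),\Sig_m(y)\rangle
=\sum_{\substack{a,b\in\NN^L\\|a|=|b|=m}}\binom ma\binom mb\prod_{r=1}^mK[a\langle r\rangle,b\langle r\rangle].
\end{equation}
The geometric kernel truncated at level $M$ is $\Ksig_{\le M}=\sum_{m\le M}P_m/m!^2$.
\end{Def}

Thus $M!^2\Ksig_{\le M}$ is a polynomial in the table with integer coefficients. The sequentialization of a static kernel is obtained from the same polynomial, with a table of second differences.

\begin{Def}
The \emph{evaluation problem} is the following. Given an $L\times L$ integer table, a level $M$ and a modulus, with the entries and the modulus of at most $B$ bits, return the residue of $M!^2\Ksig_{\le M}$.
\end{Def}

Two evaluations give a single level, since $P_M=M!^2\Ksig_{\le M}-M^2\cdot(M-1)!^2\Ksig_{\le M-1}$. Shorter paths are padded with zero increments. Running times refer to a random access machine.

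\section{A quadratic recursion}\label{sec:upper}

The recursion needs one subroutine.

\begin{Lem}\label{lem:binom}
Let $M\ge2$, and let $\kappa,v_0,\dots,v_M$ lie in a commutative ring. The values $\sum_{\gamma\le\alpha}\binom\alpha\gamma\kappa^{\alpha-\gamma}v_\gamma$, for $0\le\alpha\le M$, can be computed with $O(M\log^3M)$ additions, subtractions and multiplications.
\end{Lem}

\begin{proof}
They are the first $M+1$ coefficients of
\[
\sum_\gamma\frac{v_\gamma t^\gamma}{(1-\kappa t)^{\gamma+1}}
=\Big(\sum_{j\ge0}\kappa^jt^j\Big)^{M+1}\sum_\gamma v_\gamma t^\gamma(1-\kappa t)^{M-\gamma}.
\]
Compute the first factor by repeated squaring modulo $t^{M+1}$, and the second by recursively halving the range of $\gamma$. Polynomials of degree $n$ can be multiplied over any ring in $O(n\log n\log\log n)$ operations~\cite{CK}, which gives the bound.
\end{proof}

\begin{Thm}\label{thm:upper}
For $M\ge2$, the values $P_0,\dots,P_M$ can be computed from the table with $O(L^2M^2\log^3M)$ additions, subtractions and multiplications. In particular, the evaluation problem can be solved in time $L^2M^2(B+\log LM)^{O(1)}$.
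\end{Thm}

\begin{proof}
Extend $K$ by a zero row and a zero column. For $1\le i,j\le L+1$ and $0\le\alpha,\beta\le M$, put
\[
F_{ij}[\alpha,\beta]=\sum_{\substack{a\in\NN^{i-1}\\|a|=\alpha}}\ \sum_{\substack{b\in\NN^{j-1}\\|b|=\beta}}\binom\alpha a\binom\beta b\prod_{r=1}^{\max(\alpha,\beta)}K[a\langle r\rangle,b\langle r\rangle].
\]
Then $P_m=F_{L+1,L+1}[m,m]$ and $F_{ij}[0,0]=1$. Also $F_{1j}[\alpha,\beta]=0$ for $\alpha>0$, and $F_{i1}[\alpha,\beta]=0$ for $\beta>0$.

Let $i\ge2$, $\alpha\ge\beta$ and $\kappa=K[i-1,j]$. Remove the last entry of $a$, and let $\gamma$ be the sum of the others. The multinomial coefficient loses a factor $\binom\alpha\gamma$, and each position $r$ with $\max(\gamma,\beta)<r\le\alpha$ contributes $\kappa$. Hence
\[
F_{ij}[\alpha,\beta]=\kappa^{\alpha-\beta}\sum_{\gamma<\beta}\binom\alpha\gamma F_{i-1,j}[\gamma,\beta]
+\sum_{\beta\le\gamma\le\alpha}\binom\alpha\gamma\kappa^{\alpha-\gamma}F_{i-1,j}[\gamma,\beta].
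\]
For fixed $\beta$, this is two applications of Lemma~\ref{lem:binom}. The entries with $\beta>\alpha$ are obtained symmetrically from $F_{i,j-1}$. Each array $F_{ij}$ therefore costs $O(M^2\log^3M)$ operations.
\end{proof}

\section{Graphs as pairs of paths}\label{sec:graphs}

We turn to the lower bound. This section shows how a kernel can sum over the walks in a graph, how the walks can be weighted, and how many such sums can be added in one evaluation.

\subsection{Summing over walks}

\begin{Def}
A \emph{layered graph} $G$ has totally ordered vertex sets $V_0,\dots,V_k$, with edges only from $V_{i-1}$ to $V_i$. Every vertex $v$ carries two integer \emph{speeds} $\theta_v,\eta_v$. Take distinct letters $f_v,e_v$ and put $E_v=\sum_{u\to v}e_u$. We define two paths by going through the layers in increasing order:
\begin{enumerate}[label=(\roman*)]
\item $x_G$ visits the vertices of each layer in increasing order, with the two increments $\theta_v(E_v+f_v)$, $-\theta_vE_v$ for the vertex $v$;
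\item $y_G$ visits them in decreasing order, with the two increments $-\eta_ve_v$, $\eta_v(f_v+e_v)$.
\end{enumerate}
For a walk $\pi=(v_i,\dots,v_j)$ from layer $i$ to layer $j\ge i$, and $m\ge1$, put
\begin{equation}\label{eq:Z}
Z_m(\pi)=\sum_{0<\alpha_i<\beta_i<\alpha_{i+1}<\dots<\beta_{j-1}<\alpha_j=\beta_j=m}
\binom ma\binom mb\prod_{r=i}^j\theta_{v_r}^{a_r}\eta_{v_r}^{b_r}.
\end{equation}
Here $a$ and $b$ are the tuples with partial sums $\alpha$ and $\beta$. For $j=i$ this means $(\theta_{v_i}\eta_{v_i})^m$.
\end{Def}

Note that $x_G$ does not depend on the $\eta_v$, nor $y_G$ on the $\theta_v$. All exponents in~\eqref{eq:Z} are positive, so $Z_m(\pi)=0$ if any speed on $\pi$ is zero.

\begin{Lem}\label{lem:graph}
For $M\ge1$,
\[
P_M(x_G,y_G)=\sum\binom{M}{m_1,\dots,m_s}^2Z_{m_1}(\pi_1)\cdots Z_{m_s}(\pi_s).
\]
The sum is over $s\ge1$, positive $m_1,\dots,m_s$ with sum $M$, and walks $\pi_1,\dots,\pi_s$, each of which ends in a layer before the one where the next begins.
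\end{Lem}

\begin{proof}
Consider a word with a non-zero coefficient in both signatures. These coefficients do not change if the letters absent from the word are set to zero. Call $v$ \emph{active} if $f_v$ occurs in the word. The two increments of an inactive vertex then cancel in each path, and we discard them.

The letter $f_v$ occurs in only one increment of each path. Two active vertices of one layer would thus appear in opposite orders, which is impossible. Let $v^1,\dots,v^l$ be the active vertices, in order of their layers.

The letter $e_u$ is available in $y_G$ only if $u$ is active, and in $x_G$ only if $u$ has an edge to an active vertex. If $e_{v^t}$ occurs, then $x_G$ places it after every $f_{v^t}$, and $y_G$ places it before every $f_{v^{t+1}}$. So the word is
\[
f_{v^1}^{n_1}e_{v^1}^{n'_1}f_{v^2}^{n_2}e_{v^2}^{n'_2}\cdots f_{v^l}^{n_l},
\qquad n_t\ge1,\quad n'_t=0\text{ unless }v^t\to v^{t+1}.
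\]
Put $n'_0=n'_l=0$. In $\Sig(x_G)$, the factor $e_{v^{t-1}}^{n'_{t-1}}f_{v^t}^{n_t}$ of any such word must come from the two increments of $v^t$. It ends in $f_{v^t}$, so it comes entirely from the first. Its coefficient is $\theta_{v^t}^a/a!$ with $a=n'_{t-1}+n_t$. Likewise, in $\Sig(y_G)$ the factor $f_{v^t}^{n_t}e_{v^t}^{n'_t}$ comes entirely from the second increment of $v^t$, with coefficient $\eta_{v^t}^b/b!$ and $b=n_t+n'_t$. Cutting the word wherever $n'_t=0$ gives the formula.
\end{proof}

\subsection{Weights}

Suppose that the vertices also carry integer weights $w(v)$. Let $w(\pi)$ be the product of the weights on $\pi$, and put
\[
W_{j,m}=\sum_{\pi\text{ from }V_0\text{ to }V_j}w(\pi)Z_m(\pi).
\]

\begin{Lem}\label{lem:weights}
Let $k\ge1$, $Q\ge2$ and $T=\lceil\log_2Q\rceil$. There are layered graphs $G_*,G_0,\dots,G_{T-1}$, each made of at most $T$ copies of every vertex of $G$, with the following property. For any speeds on $G$, inherited by the copies, such that $W_{j,m}\equiv0\pmod Q$ for all $j<k$ and $1\le m\le M$, we have
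\[
W_{k,M}\equiv\sum_{a=0}^{T-1}2^a\big(P_M(x_{G_a},y_{G_a})-P_M(x_{G_*},y_{G_*})\big)\pmod Q.
\]
\end{Lem}

\begin{proof}
Let $D(a,v,a')\in\{0,1\}$ be the coefficient of $2^a$ in the binary expansion of $2^{a'}w(v)\bmod Q$. Replace each vertex $v$ by copies $(v,a')$ with $0\le a'<T$, keeping only $a'=0$ in the last layer. Join $(u,a)$ to $(v,a')$ if $u\to v$ and $D(a,v,a')=1$. In $G_a$, keep a copy $(v,a')$ of layer $0$ only if $D(a,v,a')=1$. In $G_*$, keep none.

Count the lifts of a walk $\pi$ from $V_0$ to $v$ which end in $(v,a')$, giving those in $G_a$ the weight $2^a$. Since $\sum_a2^aD(a,v,a')\equiv2^{a'}w(v)$, induction on the length shows that the count is $2^{a'}w(\pi)$ modulo $Q$.

Now apply Lemma~\ref{lem:graph}. Subtracting the value for $G_*$ leaves the terms whose first walk starts in layer $0$. Group them by the last layer $j$ of that walk and by $m=m_1$. For $j<k$ the group is congruent to $(2^T-1)W_{j,m}$ times an integer which accounts for the later walks, so it vanishes. For $j=k$ there are no later walks, so $m=M$ and we obtain $W_{k,M}$.
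\end{proof}

\subsection{Many kernels in one}

\begin{Lem}\label{lem:sum}
Let $x^1,\dots,x^N$ and $y^1,\dots,y^N$ be integer paths with $\ell_0+\ell$ increments, where $\ell\ge1$. Suppose that the $x^\sigma$ share their first $\ell_0$ increments, and so do the $y^\tau$. For every integer $\zeta\ge1$ there are integer paths $x,y$ with $O(\ell_0+N\ell)$ increments such that
\[
P_{M+2}(x,y)\equiv\zeta^2(M+1)^2(M+2)^2\sum_{\sigma,\tau}P_M(x^\sigma,y^\tau)\pmod{\zeta^3}.
\]
\end{Lem}

\begin{proof}
Take two new letters $g,h$, and write $X_\sigma=\Sig(x^\sigma)$ and $Y_\tau=\Sig(y^\tau)$. Running a path backwards inverts its signature. We may therefore define $x,y$ by the products
\begin{align*}
\Sig(x)&=\Big(\prod_\sigma X_\sigma\exp(\zeta g)X_\sigma^{-1}\Big)\exp(\zeta h),\\
\Sig(y)&=\prod_\tau Y_\tau\exp(g)\exp(h)\exp(-g)\exp(-h)Y_\tau^{-1}.
\end{align*}
The shared increments cancel between consecutive factors, which gives the stated length.

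By~\eqref{eq:P}, $P_{M+2}(x,y)$ is an integer polynomial in $\zeta$. The coefficient of $\zeta^s$ comes from words with $s$ occurrences of new letters. Up to words with at least three such occurrences,
\[
\Sig(y)=1+\sum_\tau Y_\tau(gh-hg)Y_\tau^{-1}.
\]
So the coefficients for $s=0,1$ vanish. The part of $\Sig(x)$ with one $g$ and one $h$ is $\zeta^2\sum_\sigma X_\sigma gX_\sigma^{-1}h$. A word occurring in both expressions consists of old letters followed by $gh$. These words contribute $\zeta^2\sum_{\sigma,\tau}\langle\Sig_M(x^\sigma),\Sig_M(y^\tau)\rangle$ at level $M+2$. Multiply by $(M+2)!^2$.
\end{proof}

\section{The clock}\label{sec:clock}

We now remove the effect of the inequalities in~\eqref{eq:Z}. Let $\Gamma$ be a graph with layers numbered $2,\dots,k$, whose vertices $z$ carry integer labels $t(z),t'(z)$. For a walk $\pi$ through all its layers, let $A(\pi)$ and $A'(\pi)$ be the sums of the two kinds of labels. Fix a prime $p>2k+1$, and put
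\begin{equation}\label{eq:par}
H=2k,\qquad M=Hp+p-1,\qquad\rho=p^{3H+1},\qquad Q=\rho^2.
\end{equation}
The exact power of $p$ dividing $M!$ is $p^H$.

\begin{Prop}\label{prop:clock}
There is a weighted layered graph $G$ with at most $2(M+1)(H+1)^3$ vertices in layers $0$ and $1$, and at most $(H+1)^4$ further vertices above each vertex of $\Gamma$, such that modulo $Q$:
\begin{enumerate}[label=(\roman*)]
\item $W_{j,m}\equiv0$ for all $j<k$ and $1\le m\le M$;
\item $W_{k,M}\equiv C\,\dfrac Qp\sum_\pi A(\pi)^{p-1}A'(\pi)^{p-1}$, where $C=(M!/p^H)^3\,H!^2/2^{2k-1}$ is an integer prime to $p$.
\end{enumerate}
Suppose that, for some vertices $z$ of $\Gamma$, a speed is replaced by zero at every vertex above $z$. Then (i) and (ii) remain true, with the walks through those $z$ omitted.
\end{Prop}

\subsection{Construction}

For $c\in\NN$ we write $c=p\hat c+\check c$ with $0\le\check c<p$, and call $\hat c$ and $\check c$ the leading and trailing digits. The leading digits which the clock will impose on the exponents are
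\[
d_1=1,\qquad d_2=\dots=d_{2k}=2,\qquad d_{2k+1}=1.
\]
Along a walk $z_2,z_3,\dots$ of $\Gamma$, put $t_3=0$, $t_{2i}=t(z_i)$ and $t_{2i+1}=t'(z_i)$. Introduce \emph{shifts} $u_1,\dots,u_{2k-1}\in\{0,\dots,H\}$, set $u_{2k}=u_{2k+1}=0$, and define
\[
\xi_1=u_1,\qquad\xi_2=u_2,\qquad\xi_r=t_r+u_r-u_{r-2}\quad(r\ge3).
\]

For $r\ge3$ and fixed $t_r,u_r$, the $H+1$ possible values of $\xi_r$ are distinct modulo $p$. Solving a Vandermonde system gives integer weights $w_r=w_r(u_{r-2},u_r,t_r)$ such that
\begin{equation}\label{eq:tick}
\sum_{u_{r-2}=0}^Hw_r\,\xi_r^{\,b}\equiv\one[b=d_r]\pmod p\qquad(0\le b\le H).
\end{equation}

To start the clock we use interpolation over the integers. The Lagrange polynomials $\Lambda_0,\dots,\Lambda_M$ for the nodes $0,\dots,M$ become integral on multiplication by $M!$. Hence, for any $g\colon\{0,\dots,M\}\to\ZZ$, the integers $w(\theta)=\sum_ag(a)\,[X^a]\,M!\Lambda_\theta(X)$ satisfy $\sum_\theta w(\theta)\theta^c=M!\,g(c)$ for $0\le c\le M$. We may thus choose integer weights with
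\begin{equation}\label{eq:seed}
\begin{aligned}
\sum_{\eta=0}^Mw_1(\eta,u_1)\,\eta^c&=M!\;u_1^{\check c}\,\one[\hat c=d_1],\\
\sum_{\theta=0}^Mw_2(\theta,u_2)\,\theta^{c-1}&=M!\,\frac{M!}{c}\;u_2^{\check c}\,\one[\hat c=d_2]
\end{aligned}
\qquad(1\le c\le M).
\end{equation}

The vertices of $G$ are as follows, where $\theta,\eta$ range over $\{0,\dots,M\}$ and $z$ over layer $i$ of $\Gamma$.
\begin{center}
\begin{tabular}{c|c|c|c}
layer&vertex&speeds&weight\\\hline
$0$&$(\eta,u_1)$&$(\rho,\eta)$&$w_1$\\
$1$&$(\theta,u_1,u_2,u_3)$&$(\theta,\xi_3)$&$w_2w_3$\\
$2\le i\le k$&$(z,u_{2i-2},u_{2i-1},u_{2i},u_{2i+1})$&$(\xi_{2i},\xi_{2i+1})$&$w_{2i}w_{2i+1}$
\end{tabular}
\end{center}
Vertices in consecutive layers are joined if they agree on the shifts they have in common and, when both lie above vertices of $\Gamma$, those vertices are joined.

\subsection{Proof of Proposition~\ref{prop:clock}}

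For $j=0$ we have $Z_m=(\rho\eta)^m$. This is divisible by $Q$ if $m\ge2$, and $W_{0,1}=0$ by~\eqref{eq:seed}. From now on let $j\ge1$ and $J=2j+1$. Fix the underlying walk of $\Gamma$ up to layer $j$, which is empty if $j=1$, and fix the last two shifts $u_{J-1},u_J$. We evaluate the corresponding part of $W_{j,m}$.

\paragraph{Step 1: starting the clock.}
The first speed is $\rho$ and $Q=\rho^2$, so only the terms of~\eqref{eq:Z} with $\alpha_0=1$ survive modulo $Q$. List the other breakpoints as
\[
(\gamma_1,\gamma_2,\dots,\gamma_J)=(\beta_0,\alpha_1,\beta_1,\dots,\alpha_j,\beta_j).
\]
Put $\gamma_{-1}=\gamma_0=0$ and $c_r=\gamma_r-\gamma_{r-2}$. Let $c_\ev$ and $c_\od$ be the subtuples of even and odd index. Then $c_\od=b$ and $c_\ev=(1+a_1,a_2,\dots,a_j)$, so that $\binom ma=c_2\binom m{c_\ev}$. After summing over $\eta$ and $\theta$ by~\eqref{eq:seed}, our part of $W_{j,m}$ is congruent to $\rho\,M!^3\,Y$, where
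\[
Y=\sum_{u_1,\dots,u_{J-2}}\ \prod_{r=3}^Jw_r\ \sum_c\binom m{c_\ev}\binom m{c_\od}\,
\one[\hat c_1=d_1,\ \hat c_2=d_2]\;\xi_1^{\check c_1}\xi_2^{\check c_2}\prod_{r=3}^J\xi_r^{c_r}.
\]
The inner sum is over $c\in\NN^J$ with $|c_\ev|=|c_\od|=m$ and
\begin{equation}\label{eq:order}
\gamma_1<\gamma_2<\dots<\gamma_{J-1}.
\end{equation}
The condition $\gamma_1>1$ is implied by $\hat c_1=1$. Since $\rho\,M!^3=(M!/p^H)^3\,Q/p$, it suffices to find $Y$ modulo $p$.

\paragraph{Step 2: separating the digits.}
The congruence $(\sum_iX_i)^m\equiv(\sum_iX_i^p)^{\hat m}(\sum_iX_i)^{\check m}$ gives Lucas' theorem. It says that $\binom ma$ vanishes modulo $p$ unless $|\hat a|=\hat m$ and $|\check a|=\check m$, in which case it is congruent to $\binom{\hat m}{\hat a}\binom{\check m}{\check a}$. In the surviving terms there are no carries, so $\hat\gamma_r=\hat c_r+\hat c_{r-2}+\cdots$. Also $\xi^c\equiv\xi^{\hat c}\xi^{\check c}$, and $\hat c_r\le\hat m\le H$.

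Fix a tuple $\hat c$ with $\hat c_1=d_1$, $\hat c_2=d_2$ and $|\hat c_\ev|=|\hat c_\od|=\hat m$. Its contribution to $Y$ is
\begin{equation}\label{eq:high}
\binom{\hat m}{\hat c_\ev}\binom{\hat m}{\hat c_\od}\sum_{u_1,\dots,u_{J-2}}\Phi\;\prod_{r=3}^Jw_r\,\xi_r^{\hat c_r},
\qquad
\Phi=\sum_{\check c}\binom{\check m}{\check c_\ev}\binom{\check m}{\check c_\od}\prod_{r=1}^J\xi_r^{\check c_r}.
\end{equation}
The sum defining $\Phi$ is still restricted by~\eqref{eq:order}.

\paragraph{Step 3: the first wrong digit cancels.}
Suppose that $\hat c\ne(d_1,\dots,d_J)$, and let $s\ge3$ be the first index with $\hat c_s\ne d_s$. Then $\hat\gamma_r=r$ for $1\le r<s$. All inequalities in~\eqref{eq:order} which involve $\gamma_1,\dots,\gamma_{s-2}$ therefore hold whatever the trailing digits are.

In $\Phi$ we can thus sum freely over $\check\gamma_1,\dots,\check\gamma_{s-2}$, keeping the later breakpoints fixed. By the multinomial theorem, $\Phi$ depends on $\xi_1,\dots,\xi_s$ only through
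\[
\xi_s+\xi_{s-2}+\cdots\qquad\text{and}\qquad\xi_{s-1}+\xi_{s-3}+\cdots.
\]
These sums telescope to $u_s$ and $u_{s-1}$, plus sums of labels. The $\xi_r$ with $r>s$ involve only shifts of index at least $s-1$. Hence $\Phi$ does not depend on $u_1,\dots,u_{s-2}$.

Now sum in~\eqref{eq:high} over $u_1,u_2,\dots,u_{s-2}$, in this order. When $u_{r-2}$ is reached, the only remaining factor which depends on it is $w_r\xi_r^{\hat c_r}$. By~\eqref{eq:tick}, summation replaces this factor by $\one[\hat c_r=d_r]$. For $r=s$ the result is zero.

\paragraph{Step 4: the remaining term.}
Only $\hat c=(d_1,\dots,d_J)$ can contribute. If $j<k$, its entries of even index add up to $2j$ and those of odd index to $2j+1$. Both sums would have to equal $\hat m$, so $Y\equiv0$. This proves (i).

If $j=k$ and $m=M$, both sums equal $H=\hat M$, and all of~\eqref{eq:order} holds automatically. Since $u_{2k}=u_{2k+1}=0$ and $\check M=p-1$, the multinomial theorem gives $\Phi=A(\pi)^{p-1}A'(\pi)^{p-1}$. Summing over the shifts as in Step~3 gives the factor $1$. The two multinomial coefficients in front are $H!/2^k$ and $H!/2^{k-1}$. This proves (ii).

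We treated each walk of $\Gamma$ separately, and a zero speed removes all terms belonging to such a walk. This proves the last assertion.\qed

\section{The lower bound}\label{sec:lower}

\subsection{Reduction from branching programs}

A \emph{branching program} on $n$ Boolean variables is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Each node other than a sink queries one variable and has one outgoing edge for each answer. Variables may be queried any number of times.

Such programs simulate formulas over $\wedge,\vee,\neg$, in particular CNF formulas of unbounded width, with linear overhead. To our knowledge, no algorithm decides satisfiability in time $2^{(1-\delta)n}$ for a fixed $\delta>0$, even when restricted to programs of polynomial size. The theorem below is an unconditional reduction. It is a lower bound under the hypothesis that its conclusion fails, which is a weak form of the hypothesis of~\cite{AHVW}.

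\begin{Thm}\label{thm:lower}
Let $0<\mu\le1$ and $\varepsilon>0$. Suppose that the evaluation problem with $M\le L^\mu$ can be solved in time $L^{2+2\mu-\varepsilon}B^{O(1)}$. Then there is a $\delta>0$ such that the satisfying assignments of a branching program with $n$ variables and at most $2^{\delta n}$ nodes can be counted in time $O(2^{(1-\delta)n})$.
\end{Thm}

\begin{proof}
We may assume $\varepsilon\le\mu$. Let $\nu\ge10$ be a large constant integer, and let $n$ be large in terms of $\nu$. Put
\[
\lambda=\frac1{2+2\mu},\qquad\delta=\nu^{-2},\qquad s=\lceil2^{\delta n}\rceil,\qquad b=\lceil\mu\lambda n/\nu\rceil,\qquad R=s2^b.
\]
Note that $2\lambda+2\mu\lambda=1$ and $\mu\lambda\le1/4$. Add $O(1)$ unused variables, which multiplies the count by a known factor. We can then split the variables into two \emph{outer blocks} of $\lceil\lambda n\rceil$ bits and two \emph{registers}, each made of $\nu$ chunks of $b$ bits. We write $\sigma,\tau$ for assignments to the outer blocks.

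\paragraph{The graph.}
The graph $\Gamma$ has $s$ rounds of $2\nu$ layers, one layer for each chunk, so $k=2\nu s+1$. A vertex consists of a node of the program, an answer to its query, and a value in $\{0,\dots,2^b-1\}$ for the chunk of that layer. If the queried variable lies in this chunk, the answer must agree with the value. At a sink the answer is $0$, and a sink is its own successor.

Edges within a round preserve the node and the answer. Edges between rounds move to the successor node for that answer. In the first round the node must be the start node, and in the last round the accepting sink.

Let $\Gamma_{\sigma\tau}$ be obtained by deleting the vertices whose answer contradicts $\sigma$ or $\tau$. Call a walk through all layers \emph{consistent} if each chunk has the same value in every round. The consistent walks of $\Gamma_{\sigma\tau}$ correspond bijectively to the satisfying assignments extending $(\sigma,\tau)$.

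\paragraph{The labels.}
Let $v_{c,r}$ be the value of chunk $c$ of the first register in round $r$. Put
\[
\ell_c=\sum_{r=1}^s(v_{c,r}-v_{c,1}),\qquad
q=\sum_{c=1}^\nu\sum_{r=1}^s(v_{c,r}^2-v_{c,1}^2),\qquad
A=\sum_{c=1}^\nu R^{c-1}\ell_c+R^\nu q.
\]
This is a sum of terms which each depend on one vertex, and we take these terms as the labels $t(z)$. If the first register is consistent, then $A=0$. Conversely, $|\ell_c|<R$, so $A=0$ forces $\ell_1=\dots=\ell_\nu=q=0$. It follows that
\[
\sum_{c,r}(v_{c,r}-v_{c,1})^2=q-2\sum_cv_{c,1}\ell_c=0.
\]
Define $A'$ and $t'(z)$ in the same way from the second register. We have $|A|,|A'|\le R^\nu(1+\nu R^2)\le R^{\nu+3}$.

Take a prime $p$ with $R^{\nu+3}<p\le2R^{\nu+3}$. Then $2^{\mu\lambda n}\le p=O(2^{(\mu\lambda+3/\nu)n})$ and $p>2k+1$. By Fermat's theorem, the number of satisfying assignments is congruent modulo $p$ to
\begin{equation}\label{eq:count}
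\sum_{\sigma,\tau}\ \sum_{\pi\text{ in }\Gamma_{\sigma\tau}}\big(1-A(\pi)^{p-1}-A'(\pi)^{p-1}\big)
\ +\ \sum_{\sigma,\tau}\ \sum_{\pi\text{ in }\Gamma_{\sigma\tau}}A(\pi)^{p-1}A'(\pi)^{p-1}.
\end{equation}
A constant number of such primes, found by sieving, determine the count. It remains to evaluate~\eqref{eq:count}.

\paragraph{The terms with one register.}
The graph $\Gamma$ has $O(s^22^b)\le2^{n/\nu}$ vertices. For each $(\sigma,\tau)$, dynamic programming over vertices and partial sums counts the walks with each residue of $A$, and separately of $A'$. This gives the first sum in~\eqref{eq:count} in time
\[
2^{2\lambda n}\,p\,2^{2n/\nu}n^{O(1)}\le2^{(1-\mu\lambda+5/\nu)n}n^{O(1)}.
\]

\paragraph{The term with both registers.}
Take $H,M,Q$ from~\eqref{eq:par} and $G$ from Proposition~\ref{prop:clock}. Given $(\sigma,\tau)$, set $\theta_v=0$ above the vertices which contradict $\sigma$, and $\eta_v=0$ above those which contradict $\tau$. By part (ii) of the proposition, the sum over $(\sigma,\tau)$ of the resulting values $W_{k,M}$ modulo $Q$ determines the second sum in~\eqref{eq:count} modulo $p$.

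By part (i), Lemma~\ref{lem:weights} applies. For each of its $T+1$ graphs, the first path $x^\sigma$ depends only on $\sigma$ and the second path $y^\tau$ only on $\tau$. It suffices to find $\sum_{\sigma,\tau}P_M(x^\sigma,y^\tau)$ modulo $Q$ for each graph.

The increments from layers $0$ and $1$ depend on neither $\sigma$ nor $\tau$. Apply Lemma~\ref{lem:sum} with these as the shared increments and with $\zeta=p^2Q$. Since $M+1=(H+1)p$ and $H+1<p$, the factor $(M+1)^2(M+2)^2$ is $p^2$ times a number prime to $p$. So the required sum is determined by $P_{M+2}(x,y)$ modulo $\zeta^3$, that is, by two calls to the assumed algorithm.

\paragraph{Running time.}
We have $H=O(s)$, $M=O(ps)$ and $T=O(ns)$. In Lemma~\ref{lem:sum}, therefore, $N=O(2^{\lambda n})$ and
\[
\ell=O(s^22^bH^4T)=O(ns^72^b)\le2^{n/\nu},\qquad
\ell_0=O(MH^3T)=O(nps^5)\le2^{(\mu\lambda+4/\nu)n}.
\]
Put $L=\lceil2^{(\lambda+5/(\mu\nu))n}\rceil$. As $\mu\le1$, both paths have at most $L$ increments. Moreover $M+2\le L^\mu$.

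There are $O(ns)$ calls, with numbers of $B=O(ns)$ bits. The weights are needed only modulo $Q$. Those in~\eqref{eq:seed} take $O(HM^2)$ operations, and those in~\eqref{eq:tick} take $H^{O(1)}$ per vertex. Every increment of $y$ has at most two non-zero coordinates, so a table takes $O(L^2)$ operations. The total time is at most
\[
L^{2+2\mu-\varepsilon}(ns)^{O(1)}\le2^{(1-\varepsilon\lambda+20/(\mu\nu)+O(\nu^{-2}))n}\,n^{O(1)},
\]
where the constant in $O(\nu^{-2})$ does not depend on $\nu$. For large $\nu$, this and the earlier bound are both $O(2^{(1-\delta)n})$.
\end{proof}

\begin{Rem}[Scope]
Theorem~\ref{thm:lower} applies to every algorithm which returns the exact kernel of integer data, or its residue. It also bounds the number of operations in efficiently constructible division-free programs for $M!^2\Ksig_{\le M}$, since these can be run modulo any integer. For residues and for division-free programs, Theorem~\ref{thm:upper} matches it.

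The hard paths have growing dimension. The theorem does not address fixed dimension or floating-point approximation. Nor does it address the unit-cost count of real algorithms which rely on division by integers.
\end{Rem}

\subsection{Linear recursions over the reals}

For recursions which read one column of the table at a time, there is an unconditional counterpart which allows arbitrary real coefficients.

\begin{Prop}
Let $L\ge3$. Suppose that $\Ksig_{\le M}=U_1U_2\cdots U_L$ for all real tables, where $U_j$ is an $n_{j-1}\times n_j$ matrix depending arbitrarily on column $j$, and $n_0=n_L=1$. Then $n_j\ge(L-2)\lfloor M^2/4\rfloor$ for $0<j<L$.
\end{Prop}

\begin{proof}
Set all columns to zero except the $j$-th and the $(j+1)$-th, which we call $u$ and $v$. The kernel is a sum of $n_j$ products of a function of $u$ and a function of $v$. So its matrix of coefficients of the monomials $u^av^b$ has rank at most $n_j$.

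For non-zero $a,b$, this coefficient is $(|a|!\,|b|!\prod_i(a_i+b_i)!)^{-1}$ if $|a|+|b|\le M$ and $\max\operatorname{supp}a\le\min\operatorname{supp}b$. Otherwise it is zero. Select the rows $u_1^{\beta-d}u_i^d$ and the columns $v_i^rv_L^{M-\beta-r}$, where
\[
0<\beta<M,\qquad1<i<L,\qquad1\le d,r\le h:=\min(\beta,M-\beta).
\]
This submatrix has size $(L-2)\lfloor M^2/4\rfloor$, and is block triangular in the lexicographic order of $(\beta,i)$. Up to row and column scalings, a diagonal block is $[(d+h)!/(d+r)!]_{d,r=1}^h$. Its columns are polynomials in $d$ of the distinct degrees $h-r$, evaluated at $h$ points, so it is invertible.
\end{proof}

Such a recursion therefore passes through $\Omega(L^2M^2)$ state coordinates in total.

\section{The kernel of order one}\label{sec:one}

The non-geometric kernel of~\cite{KO} replaces $\exp(x_i)$ by $1+x_i$. In terms of the table,
\[
\Kseq_M=\sum_{m\le M}\ \sum_{\substack{i_1<\dots<i_m\\j_1<\dots<j_m}}\ \prod_{r=1}^mK[i_r,j_r].
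\]
If $K$ records the matching symbols of two strings, this counts the pairs of equal subsequences of length at most $M$. We call the index sequences in the sum \emph{chains}.

\begin{Thm}\label{thm:one}
Let $\omega$ be the exponent of matrix multiplication over $\RR$.
\begin{enumerate}[label=(\roman*)]
\item For $\varepsilon>0$ and $1\le M\le L$, the kernel $\Kseq_M$ can be computed from the table in $O(L^2M^{(\omega-1)/2+\varepsilon})$ arithmetic operations.
\item For $L=3n$ and $M=n+2$, every circuit for $\Kseq_M$ with operations $+,-,\times$ and arbitrary real constants has size $\Omega(L^\omega)$.
\end{enumerate}
\end{Thm}

\begin{proof}
(i) Let $u(i,j)\in\RR[z]$ be the sum over all chains in the first $i$ rows and $j$ columns, with an extra factor $z^m$ for length $m$. Then $u(i,0)=u(0,j)=1$ and
\begin{equation}\label{eq:one}
u(i,j)=u(i-1,j)+u(i,j-1)+(zK[i,j]-1)\,u(i-1,j-1).
\end{equation}
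It suffices to find $u(L,L)$ modulo $z^{M+1}$.

Let $b$ be a power of two and consider a $b\times b$ block of the table. By~\eqref{eq:one}, the $2b+1$ values on its outgoing sides are obtained from those on its incoming sides by a matrix over $\RR[z]$. The entries have degree at most $b$, since each factor $z$ advances both indices. This matrix is obtained from those of the four quarter blocks by $O(1)$ products of matrices of size $O(b)$ and degree $O(b)$. By evaluation and interpolation, such a product costs $O(b^{\omega+1+\varepsilon})$. As $\omega+1>2$, the whole recursion has the same cost.

Take $\sqrt M\le b<2\sqrt M$, and pad the table with zeros to a multiple of $b$. To apply a block matrix modulo $z^{M+1}$, cut each incoming polynomial into $O(M/b)=O(b)$ pieces of degree less than $b$. Arrange the pieces as the columns of a matrix. One more product of the same size, followed by shifts and additions, gives the outgoing values. The total over all blocks is $O((L/b)^2b^{\omega+1+\varepsilon})$.

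(ii) Restrict the table to
\[
K=\begin{pmatrix}I&X&0\\0&Y&Z\\0&0&I\end{pmatrix}
\]
with $n\times n$ blocks, and consider the part of $\Kseq_M$ which is linear in each of $X,Y,Z$. A contributing chain contains entries $X[i,j]$, $Y[i',j']$, $Z[i'',j'']$ with $j<j'$ and $i'<i''$. It also contains at most $n-1$ of the $(i-1)+(n-j'')$ available diagonal ones. So this part is
\[
\operatorname{tr}(N^\top XUY^\top UZ),\qquad U[j,j']=\one[j<j'],\qquad N[i,j'']=\sum_{r<n}\binom{n-1+i-j''}{r}.
\]
The matrix $U$ has rank $n-1$. The difference between the rank one matrix $[2^{n-1+i-j''}]$ and $N$ is strictly lower triangular, with ones on the subdiagonal. Thus $N$ has rank at least $n-2$. Linear substitutions in $X,Y,Z$ therefore turn the form into the trace of a product of three generic matrices of size $n-2$.

We use three standard facts, for which see~\cite{BCS}. First, all first derivatives of a circuit of size $s$ can be computed by a circuit of size $O(s)$~\cite{BS}. Second, the quadratic parts of the outputs of a circuit with $s$ multiplications lie in the span of $s$ products of linear forms. Third, multiplication of $m\times m$ matrices has tensor rank at least $m^\omega$. Differentiate in $Y$, set $Y=0$, and keep the terms bilinear in $X,Z$. The first two facts bound the rank by $O(s)$, and the third gives $s=\Omega((n-2)^\omega)$.
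\end{proof}

\begin{Rem}
The bound $\omega<2.371339$ of~\cite{ADVXXZ} gives $O(L^2M^{0.69})$ in (i). The recently announced bound $\omega\le9/4$~\cite{OAI} gives $O(L^2M^{5/8+\varepsilon})$. The two parts of Theorem~\ref{thm:one} do not match: for $M$ proportional to $L$, we leave open the exponent between $\omega$ and $(\omega+3)/2$.

Setting $z=1$ in~\eqref{eq:one} computes the untruncated kernel of order one in $O(L^2)$ operations. Unless $\omega=2$, cutting off the features can therefore make this kernel polynomially more expensive.
\end{Rem}

\end{document}
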